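\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\title{Concentration of Stochastic Approximation\\ without Ergodicity or a Common Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An all-time concentration bound of the optimal iterated logarithm order is proved for stochastic approximation whose Markov noise is arbitrarily controlled and need not be ergodic. The target is a set, so the averaged maps need not share a fixed point. For communicating models, the bound holds if and only if this set is exponentially stable for the averaged differential inclusion. This strengthens the theorem of Chandak, Borkar and Dodhia on contractive stochastic approximation. It covers Q-learning with state aggregation and TD(0) under arbitrarily changing policies.
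\end{abstract}

\section{Introduction}

Finite time guarantees for stochastic approximation either control the error at a given time or control the whole trajectory with high probability. This paper concerns the second kind. For contractive maps with martingale noise, such a bound was obtained by \citet{B21}. \citet{CBD} extended it to Markov noise whose kernel depends on the iterate. Apart from a decaying transient, their theorem confines the iterates to a tube of fixed width around a point $x^*$. It assumes that every kernel is irreducible, that the kernel is a Lipschitz function of the iterate alone, and that all stationary averages of the update are contractions fixing $x^*$.

Later work has produced shrinking tubes and admitted larger noise. \citet{CMZ} and \citet{C26} treat multiplicative martingale noise, \citet{PRS} obtain widths of iterated logarithm order, and \citet{Qian} and \citet{AMZ} treat a fixed ergodic chain. The closest results to ours allow iterate dependent kernels. \citet{Singh} obtain the width $\tilde O(\sqrt{\log(n/\delta)/n})$, and slower rates when mixing deteriorates with time. \citet{LLZ} obtain polynomial exit probabilities for a projected scheme under second moment conditions. Both require irreducible kernels that vary slowly, and a single target point. For tabular Q-learning, \citet{QW} allow adaptive sampling with uniform exploration, and \citet{NC} prove bounds in expectation for Lipschitz exploring policies, assuming only that some policy is irreducible.

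The asymptotic theory needs much less. \citet{B06} allows an arbitrary additional control and shows that the iterates track a differential inclusion defined by ergodic occupation measures; see also \citet{YB}. This theory gives no rate. We prove a concentration bound of optimal order in its finite state setting, and thereby improve the theorem of \citet{CBD} in four ways.
\begin{enumerate}
\item \emph{The noise need not be ergodic.} The control may switch at every step, and may trap the chain in part of the state space forever. It is enough that \emph{some} policy makes the chain irreducible, even if that policy is never used. If the control selects among finitely many kernels, no assumption on them is needed.
\item \emph{No common fixed point is needed.} The iterates concentrate around an attractor, which need not be convex or smooth.
\item \emph{The tube shrinks at the optimal rate.} For suitable stepsizes of order $1/n$, its width is of order $\sqrt{(\log\log n+\log(1/\delta))/n}$ at confidence $1-\delta$.
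\item \emph{Contraction is replaced by an exact criterion.} In communicating models, exponential stability of the target is necessary and sufficient for the bound.
\end{enumerate}

The usual proofs need a solution of the Poisson equation that varies slowly along the trajectory, and none is available here. Freezing the iterate for $m$ steps of size $a$ does not help enough: it costs $ma+m^{-1/2}$, which is at best of order $a^{1/3}$. The same exponent appears in multivalued averaging \citep{Grammel}. We use instead the inequality of average reward dynamic programming. Its solutions may depend discontinuously on the iterate, but it is jointly linear in the solution and the Lyapunov function, so the two can be mollified together. The ingredients are the perturbed test function method \citep{Kushner} and the mollification of subsolutions of Bellman equations \citep{Krylov}. Smoothed Lyapunov functions were brought to contractive stochastic approximation by \citet{CMSS}.

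Section~\ref{s:main} states the main theorem and its contractive case, and Section~\ref{s:proof} proves them. Section~\ref{s:cons} establishes sharpness and the exact criterion. Section~\ref{s:apps} treats Q-learning and TD(0), and Section~\ref{s:concl} lists open questions. Appendix~A proves a maximal inequality, and Appendix~B verifies our assumption on the chain.

We fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. Balls, distances and Lipschitz constants refer to this norm. For a set $E$ we write $E^R:=\{x:\dist(x,E)\le R\}$.

\section{Main Result}\label{s:main}

We study the recursion in $\R^d$ given by
\begin{equation}\label{iter}
x_{n+1}=x_n+a(n)\big(F(x_n,Y_n,U_n)-x_n+M_{n+1}\big),\qquad n\ge n_0,
\end{equation}
where $(x_n,Y_n,U_n,M_n)$ is adapted to a filtration $\{\F_n\}$. Put $h(x,i,u):=F(x,i,u)-x$. The following assumptions are in force throughout.
\begin{itemize}
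\item The control $\{U_n\}$ is any adapted process in a compact metric space $U$. The Markov noise $\{Y_n\}$ lives on a finite set $S$, and
\[
P(Y_{n+1}=j\mid\F_n)=p_{x_n}(j|Y_n,U_n).
\]
\item The functions $p$ and $h$ are continuous in $u$, and for all $x,z,i,u$,
\[
\sum_j|p_x(j|i,u)-p_z(j|i,u)|\le L_1\|x-z\|,\qquad \|h(x,i,u)-h(z,i,u)\|\le L\|x-z\|.
\]
Discontinuous dependence on the iterate can be placed in $U_n$.
\item $E[M_{n+1}\mid\F_n]=0$ and $\|M_{n+1}\|\le K_0(1+\|x_n\|)$.
\item The stepsizes $a(n)\in(0,1]$ are deterministic and non-increasing, with $\sum_na(n)=\infty$.
\item Let $\G(x)$ be the set of \emph{ergodic occupation measures} at $x$, that is, of probability measures $\mu$ on $S\times U$ with
\[
\mu(\{j\}\times U)=\int p_x(j|i,u)\,\mu(di,du)\qquad\forall\,j\in S.
\]
It is nonempty, compact and convex. For each bounded $E\subset\R^d$ there is a $D\ge1$ with the following property. For every $x\in E$ and every continuous $\psi:S\times U\to[-1,1]$, some $V:S\to[-D,D]$ satisfies
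\begin{equation}\label{DP}
\psi(i,u)+\sum_jp_x(j|i,u)V(j)-V(i)\le\max_{\mu\in\G(x)}\int\psi\,d\mu\qquad\forall\,i,u.
\end{equation}
\end{itemize}

Appendix~B shows that the last assumption holds automatically in two cases.
\begin{enumerate}[(I)]
\item The model is \emph{communicating}: for each $x$, some randomized stationary policy makes $p_x$ irreducible. Then $D$ can be any bound, at least $1$, over $x\in E$ on the \emph{diameter} $\max_{i\ne j}\inf E_i[\tau_j]$ of $p_x$. Here $\tau_j$ is the hitting time of $j$, and the infimum is over stationary policies.
\item $U$ is finite and $p_x$ does not depend on $x$. The kernels are otherwise arbitrary.
\end{enumerate}

The averaged dynamics are given by the differential inclusion
\begin{equation}\label{DI}
\dot z\in\HH(z),\qquad \HH(x):=\Big\{\int h(x,i,u)\,\mu(di,du):\mu\in\G(x)\Big\}.
\end{equation}
For a rate $\kappa\in(0,1]$ and a failure probability $\delta\in(0,1)$, set
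\[
t_n:=\sum_{k=n_0}^{n-1}a(k),\qquad
\beta(n):=\max_{n_0\le k\le n}a(k)e^{-\kappa(t_n-t_k)},\qquad
\ell(n):=\log\frac{2+t_n}{\delta}.
\]
If $1/a(n+1)-1/a(n)\le\kappa$ for all $n$, then $\beta(n)=a(n)$. An example is $a(n)=b/n$ with $b\kappa\ge1$. In general, $\ell(n)\le\ell(k)+(t_n-t_k)/2$ for $k\le n$, and $\ell(k)\ge1/2$, so
\begin{equation}\label{env}
\beta(n)\ell(n)\le\frac2\kappa\max_{n_0\le k\le n}a(k)\ell(k).
\end{equation}

Fix a compact set $\X$. Let $D$ be the constant in (\ref{DP}) for $E=\X^1$, and let $B>0$ bound both $\|h(x,i,u)\|$ and $K_0(1+\|x\|)$ for $x\in\X^1$. Define
\[
K:=\kappa+L+L_1BD+dDB^2a(n_0),\qquad \sigma:=\inf\{n\ge n_0:x_n\notin\X\}.
\]

\begin{theorem}\label{main}
Let $W:\R^d\to[0,\infty)$ be $1$-Lipschitz, and suppose that for Lebesgue almost every $x\in\X^1$,
\begin{equation}\label{drift}
\nabla W(x)\cdot v\le-\kappa W(x)\qquad\forall\,v\in\HH(x).
\end{equation}
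There is an absolute constant $C$ such that the following hold under every control, with
\[
\varepsilon(n):=CB\sqrt{D\beta(n)}\left(\sqrt{\frac{\ell(n)}\kappa}+\frac{\sqrt{Kd}}\kappa\right).
\]
\begin{enumerate}[(a)]
\item With probability at least $1-\delta$,
\begin{equation}\label{bound}
W(x_n)\le e^{-\kappa t_n}W(x_{n_0})+\varepsilon(n)\qquad\text{for all integers }n\in[n_0,\sigma].
\end{equation}
\item If $\X$ contains the set $\{x:W(x)\le W(x_{n_0})+\sup_n\varepsilon(n)\}$, then on the same event $\sigma=\infty$, so (\ref{bound}) holds for all $n\ge n_0$.
\end{enumerate}
\end{theorem}

For contractive maps, $W$ can be taken to be a distance function. We call a set \emph{invariant} for an inclusion if every solution that starts in it stays in it.

\begin{corollary}\label{contr}
Suppose that $x+\HH(x)\subset\T(x)$ for all $x$, where $\T$ has nonempty compact convex values and is $\alpha$-Lipschitz in the Hausdorff metric, with $\alpha<1$. Then $\dot z\in\T(z)-z$ has a smallest nonempty closed invariant set $\A$. This set is compact, and it equals $\{x^*\}$ if $\T(x^*)=\{x^*\}$.

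Take $\kappa=1-\alpha$. For each $R>0$ there are $c,\eta>0$, independent of the control, the stepsizes and $\delta$, such that
\begin{equation}\label{cbound}
\dist(x_n,\A)\le e^{-(1-\alpha)t_n}\dist(x_{n_0},\A)+c\sqrt{\beta(n)\ell(n)}\qquad\forall\,n\ge n_0
\end{equation}
with probability at least $1-\delta$, provided that either
\begin{enumerate}[(i)]
\item $\|x_n\|\le R$ for all $n\ge n_0$ a.s., or
\item $\|x_{n_0}\|\le R$ a.s.\ and $\sup_na(n)\ell(n)\le\eta$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 1:} In \citet{CBD}, $U$ is a single point and each $p_w$ is irreducible, with stationary law $\pi_w$. Thus case (I) applies. Take
\[
\T(x)=\Big\{\sum_i\pi(i)F(x,i):\pi\in\overline{\mathrm{co}}\{\pi_w:w\in\R^d\}\Big\}.
\]
Their contraction hypothesis makes $\T$ $\alpha$-Lipschitz, and their common fixed point gives $\A=\{x^*\}$. Their growth condition $\|F+M_{n+1}\|\le K_1+\alpha\|x_n\|$ gives $\|x_n\|\le\max\{\|x_{n_0}\|,K_1/(1-\alpha)\}$ by induction, so (i) holds conditionally on $\F_{n_0}$. Hence (\ref{cbound}) holds in their setting for every $\delta$. It has the same transient term as their bound, and a width that tends to zero. By (\ref{env}), a tube of fixed width $\epsilon$ is left with probability at most
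\[
\sup_{k\ge n_0}(2+t_k)e^{-c'\epsilon^2/a(k)}\le2\sum_{k\ge n_0}e^{-c'\epsilon^2/a(k)}
\]
for some $c'>0$. This recovers their estimate up to the values of the constants.

\medskip
\noindent\textbf{Remark 2:} Alternative (ii) allows unbounded iterates by making the stepsize small relative to $1/\log(1/\delta)$, as \citet{C26} does for martingale noise. Without some restriction of this kind, sub-Gaussian tails can fail \citep{CMZ}.

\section{Proof of the Main Theorem}\label{s:proof}

The key step produces a smooth Lyapunov function and a Lipschitz correction term that work for all control values at once.

\begin{lemma}\label{smooth}
For each $r\in(0,1]$ there are a nonnegative $\bar W\in C^1(\R^d)$ and a function $\bar V:\R^d\times S\to[-BD,BD]$ such that $|\bar W-W|\le r$, $\|\nabla\bar W\|_*\le1$, and
\begin{equation}\label{lip}
\|\nabla\bar W(x)-\nabla\bar W(z)\|_*\le\frac{2d}r\|x-z\|,\qquad
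|\bar V(x,i)-\bar V(z,i)|\le\frac{2dBD}r\|x-z\|.
\end{equation}
Moreover, for $x\in\X$ and all $i,u$, we have $\kappa\bar W(x)\le B$ and
\begin{equation}\label{sub}
\nabla\bar W(x)\cdot h(x,i,u)+\kappa\bar W(x)+\sum_jp_x(j|i,u)\bar V(x,j)-\bar V(x,i)\le Kr.
\end{equation}
\end{lemma}

\begin{proof}
By Rademacher's theorem, $\nabla W$ exists almost everywhere, and $\|\nabla W\|_*\le1$. Let $y\in\X^1$ be a point where it exists and (\ref{drift}) holds. Since $\HH(y)$ is nonempty and its elements have norm at most $B$, we have $\kappa W(y)\le B$.

Apply (\ref{DP}) to $\psi=B^{-1}\nabla W(y)\cdot h(y,\cdot,\cdot)$ and use (\ref{drift}). This shows that
\[
\Psi(y,V):=\max_{i,u}\Big\{\nabla W(y)\cdot h(y,i,u)+\kappa W(y)+\sum_jp_y(j|i,u)V(j)-V(i)\Big\}
\]
is nonpositive for some $V\in[-BD,BD]^S$. The function $\Psi$ is continuous in $V$ and measurable in $y$. Fix a dense sequence in $[-BD,BD]^S$, and let $V_y$ be its first term with $\Psi(y,V_y)<\kappa r$. Set $V_y=0$ at all other points of $\R^d$. Then $y\mapsto V_y$ is measurable.

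Let $\bar W(x)$ and $\bar V(x,i)$ be the Lebesgue averages of $W(y)$ and $V_y(i)$ over the ball $\|y-x\|\le r$. Clearly $|\bar W-W|\le r$. The weak gradient of $\bar W$ is the average of $\nabla W$ over the same ball.

If $\|x-z\|<r$, the balls of radius $r$ around $x$ and $z$ share a ball of radius $r-\|x-z\|$. So, for any $x,z$, the volume of their symmetric difference, divided by the volume of one ball, is at most
\[
2\Big(1-\big(1-\|x-z\|/r\big)_+^d\Big)\le2d\|x-z\|/r.
\]
This proves (\ref{lip}), and in particular $\bar W\in C^1$.

Now let $x\in\X$. Its ball lies in $\X^1$, so $\kappa\bar W(x)\le B$. For almost every $y$ in the ball, replace $h(y,\cdot,\cdot)$ by $h(x,\cdot,\cdot)$ and $p_y$ by $p_x$ in $\Psi(y,V_y)<\kappa r$. We obtain, for all $i,u$,
\[
\nabla W(y)\cdot h(x,i,u)+\kappa W(y)+\sum_jp_x(j|i,u)V_y(j)-V_y(i)\le(\kappa+L+L_1BD)r\le Kr.
\]
The left side is linear in $(\nabla W(y),W(y),V_y)$, with coefficients that do not depend on $y$. Averaging over $y$ gives (\ref{sub}).
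\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $l_0=n_0$, and let $l_{j+1}$ be the first $n>l_j$ with $\kappa(t_n-t_{l_j})\ge1$. Since $\kappa a(n)\le1$,
\begin{equation}\label{win}
1\le\kappa(t_{l_{j+1}}-t_{l_j})\le2.
\end{equation}
We first work in one window, writing $l=l_j$ and $l'=l_{j+1}$. Apply Lemma~\ref{smooth} with
\[
r:=B\sqrt{dDa(l)/K}.
\]
The definition of $K$ ensures $r\le1$. Also, $dDB^2a(k)/r\le Kr$ for $k\ge l$. Define
\[
g_k:=I\{k<\sigma\}\Big(\nabla\bar W(x_k)\cdot\big(h(x_k,Y_k,U_k)+M_{k+1}\big)+\kappa\bar W(x_k)\Big),\qquad
V_k:=\bar V(x_{k\wedge\sigma},Y_{k\wedge\sigma}).
\]
Then $|g_k|\le3B$ and $|V_k|\le BD$.

On $\{k<\sigma\}$ we have $\|x_{k+1}-x_k\|\le2Ba(k)$. By (\ref{lip}), this gives $V_{k+1}\le\bar V(x_k,Y_{k+1})+4Kr$. Taking conditional expectations and using (\ref{sub}),
\begin{equation}\label{cond}
E[g_k+V_{k+1}\mid\F_k]\le V_k+5Kr.
\end{equation}
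On $\{k\ge\sigma\}$, (\ref{cond}) is trivial.

On $\{k<\sigma\}$, Taylor's formula, (\ref{lip}) and $\bar W\ge0$ also give
\begin{align*}
\bar W(x_{k+1})&\le(1-\kappa a(k))\bar W(x_k)+a(k)g_k+\frac dr\big(2Ba(k)\big)^2\\
&\le e^{-\kappa a(k)}\bar W(x_k)+a(k)(g_k+4Kr).
\end{align*}
Let $w_k:=a(k)e^{\kappa(t_{k+1}-t_l)}$ for $l\le k<l'$. Iterating, we get for $l\le n\le l'\wedge\sigma$,
\begin{equation}\label{tele}
e^{\kappa(t_n-t_l)}\bar W(x_n)\le\bar W(x_l)+\sum_{k=l}^{n-1}w_k(g_k+4Kr).
\end{equation}

By (\ref{win}), $w_k$ is the product of a non-increasing sequence bounded by $a(l)$ and an increasing sequence bounded by $e^2$. Its maximum and its total variation are therefore at most $w:=15a(l)$, and its sum is at most $T:=15/\kappa$. In view of (\ref{cond}), Lemma~\ref{maxineq} of Appendix~A applies with $G=3B$ and $s=5Kr$. Take $\theta_j:=\log(18(j+1)^2/\delta)$. Outside an event of probability at most $\delta/(2(j+1)^2)$,
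\[
\max_{l\le n\le l'}\sum_{k=l}^{n-1}w_kg_k\le\frac{150Kr}\kappa+180B\sqrt{\frac{Da(l)\theta_j}\kappa}.
\]
Insert this in (\ref{tele}), and use $|\bar W-W|\le r\le Kr/\kappa$. For $l_j\le n\le l_{j+1}\wedge\sigma$ we obtain
\begin{equation}\label{onewin}
W(x_n)\le e^{-\kappa(t_n-t_{l_j})}W(x_{l_j})+212B\sqrt{Da(l_j)}\left(\sqrt{\frac{\theta_j}\kappa}+\frac{\sqrt{Kd}}\kappa\right).
\end{equation}
The exceptional probabilities add up to $\pi^2\delta/12<\delta$. From now on we work on the event where (\ref{onewin}) holds for every $j$.

Let $n\le\sigma$ and $l_J\le n<l_{J+1}$. For $j\le J$ we have $j\le t_n$, so $\theta_j\le7\ell(n)$. Chain the inequalities (\ref{onewin}) for $j=0,\dots,J$. By (\ref{win}), the error from window $j$ is multiplied by at most $e^2e^{-\kappa(t_n-t_{l_j})}$. The definition of $\beta(n)$ and the bound $\kappa(t_n-t_{l_j})\ge J-j$ give
\[
\sum_{j=0}^Je^{-\kappa(t_n-t_{l_j})}\sqrt{a(l_j)}\le\sqrt{\beta(n)}\sum_{j=0}^Je^{-(J-j)/2}\le3\sqrt{\beta(n)}.
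\]
This proves (a).

For (b), suppose that $\sigma<\infty$ on this event. Then (\ref{bound}) at $n=\sigma$ places $x_\sigma$ in $\X$, a contradiction.
\end{proof}

The next proofs use an elementary fact. Suppose that a set-valued map $\mathcal K$ is Hausdorff continuous, with nonempty compact convex values and linear growth. Then
\begin{equation}\label{peano}
\text{for each $v\in\mathcal K(y)$, the inclusion $\dot z\in\mathcal K(z)$ has a $C^1$ solution with $z(0)=y$, $\dot z(0)=v$.}
\end{equation}
Indeed, the Euclidean projection of $v$ onto $\mathcal K(z)$ is continuous in $z$, and Peano's theorem applies to this vector field.

\begin{proof}[Proof of Corollary~\ref{contr}]
Let $b:=\max_{f\in\T(0)}\|f\|$. A solution of $\dot z\in\T(z)-z$ satisfies
\[
z(t)=e^{-t}z(0)+\int_0^te^{s-t}f(s)\,ds,\qquad\|f(s)\|\le b+\alpha\|z(s)\|.
\]
By Gronwall's inequality, the closed ball of radius $b/(1-\alpha)$ around $0$ is invariant. If $\T(x^*)=\{x^*\}$, the same argument centered at $x^*$ shows that $\{x^*\}$ is invariant.

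Let $A$ be any nonempty closed invariant set, and put $W=\dist(\cdot,A)$. Given $x$ and $f\in\T(x)$, choose $y\in A$ nearest to $x$, and $f'\in\T(y)$ with $\|f-f'\|\le\alpha\|x-y\|$. By (\ref{peano}) and invariance, $y+s(f'-y)$ is within $o(s)$ of $A$ as $s\downarrow0$. Hence
\begin{equation}\label{dini}
W(x+s(f-x))\le\big(1-(1-\alpha)s\big)W(x)+o(s).
\end{equation}

A set-valued contraction with nonempty compact values on a complete metric space has a fixed point \citep{Nadler}. So there is an $x^\circ\in\T(x^\circ)$. Taking $x=f=x^\circ$ in (\ref{dini}) gives $x^\circ\in A$. The intersection $\A$ of all such sets $A$ is therefore nonempty. It is also compact and invariant.

By (\ref{dini}), $W=\dist(\cdot,\A)$ satisfies (\ref{drift}) with $\kappa=1-\alpha$ wherever it is differentiable. For any fixed $\X$ we have $\varepsilon(n)\le c\sqrt{\beta(n)\ell(n)}$, because $\ell(n)\ge1/2$ and $a(n_0)\le1$. In case (i), apply Theorem~\ref{main}(a) with $\X$ the ball of radius $R$. In case (ii), take $\X=\A^{R'+1}$ with $R'=\max_{\|x\|\le R}W(x)$. By (\ref{env}), $\sup_n\varepsilon(n)\le1$ when $\eta$ is small, and Theorem~\ref{main}(b) applies.
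\end{proof}

\section{Some Consequences}\label{s:cons}

The first consequence is an almost sure rate, which cannot be improved.

\begin{corollary}\label{lil}
Under the hypotheses of Theorem~\ref{main}, almost surely on $\{\sigma=\infty\}$,
\[
\limsup_{n\to\infty}\frac{W(x_n)}{\sqrt{\beta(n)\log t_n}}\le CB\sqrt{D/\kappa}.
\]
For every $D\ge2$ and $\kappa\in(0,1]$, there is a contractive example with $B=3$ in which the left side equals $\sqrt{2(D-1)/\kappa}$ almost surely.
\end{corollary}

\begin{proof}
We have $e^{-\kappa t_n}\le\sqrt{\beta(n)/a(n_0)}$ and $t_n\to\infty$. Divide (\ref{bound}) by $\sqrt{\beta(n)\log t_n}$, let $n\to\infty$, and then let $\delta\downarrow0$.

For the example, let $Y_n\in\{-1,1\}$ change sign with probability $1/D$ at each step. This chain has diameter $D$. Take $h(x,i)=i-\kappa x$, $M_n=0$, $W(x)=|x|$, $a(n)=1/(\kappa(n+1))$, $n_0\ge1/\kappa$ and $x_{n_0}=0$. Then $\beta(n)=a(n)$, and
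\[
x_n=\frac1{\kappa n}\sum_{k=n_0}^{n-1}Y_k
\]
stays in $\X=[-1/\kappa,1/\kappa]$. The asymptotic variance of $\{Y_n\}$ is $1+2\sum_{k\ge1}(1-2/D)^k=D-1$. Since $\log t_n\sim\log\log n$, the law of the iterated logarithm for finite Markov chains gives the claim.
\end{proof}

We next determine the sets around which concentration holds. No contraction is assumed.

\begin{theorem}\label{iff}
For a nonempty compact set $A$, consider the following two statements.
\begin{enumerate}[(a)]
\item For each $R>0$ there are $c\ge1$ and $\kappa>0$ such that every solution of (\ref{DI}) with $z(0)\in A^R$ satisfies
\[
\dist(z(t),A)\le ce^{-\kappa t}\dist(z(0),A)\qquad\forall\,t\ge0.
\]
\item For each $R>0$ there are $c\ge1$, $\eta>0$ and $\kappa\in(0,1]$ with the following property. For every choice of $n_0$, $\delta$, stepsizes, control and martingale noise with $x_{n_0}\in A^R$ and $\sup_na(n)\ell(n)\le\eta$, with probability at least $1-\delta$,
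\[
\dist(x_n,A)\le ce^{-\kappa t_n}\dist(x_{n_0},A)+c\sqrt{\beta(n)\ell(n)}\qquad\forall\,n\ge n_0.
\]
\end{enumerate}
Statement (a) implies (b). If the model is communicating, they are equivalent.
\end{theorem}

\begin{proof}
The map $\HH$ has nonempty compact convex values and linear growth. We claim that it is Lipschitz on bounded sets. Let $x,z$ lie in a bounded set with constants $B,D$, and let $\|f\|_*\le1$. Write (\ref{DP}) at $x$ for $\psi=B^{-1}f\cdot h(x,\cdot,\cdot)$, and integrate it against any $\mu\in\G(z)$. Since $\sum_jp_z(j|i,u)V(j)-V(i)$ has zero integral under $\mu$,
\[
\max_{v\in\HH(z)}f\cdot v\le\max_{v\in\HH(x)}f\cdot v+(L+L_1BD)\|x-z\|.
\]
This bound on support functions proves the claim.

Filippov's theorem \citep[Chapter~2, Section~4]{AC} now gives the following. For $T<\infty$ and $x,x'$ in a bounded set, each solution of (\ref{DI}) from $x$ stays, on $[0,T]$, within a constant times $\|x-x'\|$ of some solution from $x'$.

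\emph{(a) implies (b).} Let $(c_1,\kappa_1)$ be the constants in (a) for the radius $R$. Put $R'=c_1R+1$, and let $(c_2,\kappa_2)$ be the constants for the radius $R'+2$. Set $\kappa=\min\{1,\kappa_1,\kappa_2/2\}$. On $A^{R'+2}$ define the classical converse Lyapunov function
\[
W_0(x):=\sup\big\{e^{\kappa t}\dist(z(t),A):t\ge0,\ z\text{ solves (\ref{DI})},\ z(0)=x\big\}.
\]
Then $W_0\ge\dist(\cdot,A)$, and $W_0\le c_1\dist(\cdot,A)$ on $A^R$. Times $t>\kappa^{-1}\log c_2$ contribute no more to the supremum than $t=0$. By Filippov's theorem, $W_0$ is therefore Lipschitz, with some constant $\Lambda\ge1$. Extend it to $\R^d$ with the same constant, and take the maximum of the extension and $\dist(\cdot,A)$.

Concatenating solutions shows that $W_0(z(s))\le e^{-\kappa s}W_0(z(0))$ for $z(0)\in A^{R'+1}$ and small $s>0$. By (\ref{peano}), $W=W_0/\Lambda$ satisfies (\ref{drift}) with $\X=A^{R'}$. For small $\eta$, (\ref{env}) gives $\Lambda\sup_n\varepsilon(n)\le1$. Since $W_0(x_{n_0})\le c_1R$ and $\{W_0\le R'\}\subset\X$, Theorem~\ref{main}(b) yields (b).

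\emph{(b) implies (a) in a communicating model.} Fix $T>0$ and a solution $z$ with $z(0)\in A^R$. We construct a control under which the iterates follow $z$. Take $M_n=0$, $a(n)=1/n$, $x_{n_0}=z(0)$ and $\delta=1/2$. By linear growth, $z([0,T+1])$ and all iterates with $t_n\le T+1$ lie in a bounded set that does not depend on $n_0$ or the control.

Fix a block length $m$. Below, $o(1)$ refers to $n_0\to\infty$ with $m$ fixed, uniformly over blocks. The constants in $O(\cdot)$ depend on neither $m$ nor $n_0$. Put
\[
k_q=n_0+qm,\qquad\Delta_q=t_{k_{q+1}}-t_{k_q},\qquad e_q=x_{k_q}-z(t_{k_q}),
\]
and consider the blocks with $t_{k_{q+1}}\le T+1$. Since $\HH$ is Lipschitz with convex values, there is a $\mu\in\G(x_{k_q})$ such that
\[
\int h(x_{k_q},i,u)\,\mu(di,du)=\frac{z(t_{k_{q+1}})-z(t_{k_q})}{\Delta_q}+O(\|e_q\|+\Delta_q).
\]

In block $q$, draw a state from the $S$-marginal of $\mu$. Steer the chain to it by a stationary policy whose mean hitting time under $p_{x_{k_q}}$ is $O(1)$. After arrival, use the randomized policy $\mu(du|i)$. By Carath\'eodory's theorem, all these measures can be taken finitely supported, so no measurability issue arises.

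If the kernel were frozen at $p_{x_{k_q}}$, the state--control process after arrival would be stationary with marginal $\mu$. The expected empirical measure of the block would then be within $O(1/m)$ of $\mu$ in total variation. Within a block, the iterate, the kernel and the ratios of the stepsizes change by $o(1)$. Therefore
\[
e_{q+1}=e_q+\xi_{q+1}+\Delta_q\big(O(\|e_q\|+1/m)+o(1)\big),
\]
where the $\xi_{q+1}$ are martingale differences of size $O(\Delta_q)$. Since $\sum_q\Delta_q^2\to0$, Doob's inequality shows that their partial sums tend to zero uniformly, in probability. By the discrete Gronwall inequality, $\max_q\|e_q\|=O(1/m)$ with probability tending to one.

Finally, $\sup_na(n)\ell(n)\to0$ as $n_0\to\infty$. So (b) applies for large $n_0$, and its second term vanishes uniformly by (\ref{env}). The event in (b) has probability at least $1/2$, so it meets the event just constructed. Letting $n_0\to\infty$ gives
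\[
\dist(z(T),A)\le ce^{-\kappa T}\dist(z(0),A)+O(1/m).
\]
Now let $m\to\infty$.
\end{proof}

Statement (a) forces $A$ to be invariant. Hence, if the model is communicating and $\T(x)=x+\HH(x)$ in Corollary~\ref{contr}, then \emph{$\A$ is the smallest compact set for which the concentration bound holds}.

The set $\A$ cannot be read off from the constant controls. Let $Y_n\in\{-1,1\}$ change sign with probability $U_n\in\{1/4,3/4\}$, and let $F(x,i,u)=i$. Both constant controls give irreducible chains with fixed point $0$. Yet $x+\HH(x)=[-1/2,1/2]$ for all $x$, so $\A=[-1/2,1/2]$.

Assumption (\ref{DP}) cannot simply be dropped either. Let $S=\{0,1\}$ with $0$ absorbing, and let $U=[0,1]$, $p(0|1,u)=u^m$ and $F(x,i,u)=iu$. Then $\HH(x)=\{-x\}$. Start from $Y_0=1$, with $a(n)=1/(n+1)$ and $U_n=(n+2)^{-2/m}$. With probability $\prod_{n\ge2}(1-n^{-2})=1/2$ the chain is never absorbed, and then $x_n\ge(n+1)^{-2/m}$ for all $n\ge1$. Since $m$ is arbitrary, no polynomial rate holds for all controlled chains.

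\section{Applications to Reinforcement Learning}\label{s:apps}

With function approximation, the fixed point of a learning algorithm depends on the sampling policy. If the policy keeps changing, the iterates may oscillate forever \citep{Gordon,GT}. Corollary~\ref{contr} gives a rate for their approach to the attractor. Both examples below fall under case (II). We write $F_\mu:=\int F(\cdot,i,u)\,\mu(di,du)$ and take $\T(x)=\{F_\mu(x):\mu\in\G\}$. It then suffices to check that every $F_\mu$ is an $\alpha$-contraction.

\subsection{Asynchronous Q-Learning}

Take a finite Markov decision process with transition probabilities $P(j|i,v)$, cost $k(i,v)$ and discount factor $\gamma\in(0,1)$. Partition $S$ into cells, and let $[i]$ be the cell of $i$. Let $U$ be a finite set of distributions on the actions, such as the $\epsilon$-greedy ones. The learner selects $U_n\in U$ by any rule, draws the action $Z_n$ from $U_n$, and sets
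\[
Q_{n+1}(J,v)=Q_n(J,v)+a(n)I\{Y_n\in J,Z_n=v\}\Big(k(Y_n,v)+\gamma\min_{v'}Q_n([Y_{n+1}],v')-Q_n(J,v)\Big)
\]
for each cell $J$ and action $v$.

Let $\F_n$ contain the history up to $U_n$, but not $Z_n$. The recursion has the form (\ref{iter}), with $p(j|i,u)=\sum_vu(v)P(j|i,v)$ and
\[
F^{J,v}(Q,i,u)=Q(J,v)+I\{i\in J\}u(v)\Big(k(i,v)+\gamma\sum_jP(j|i,v)\min_{v'}Q([j],v')-Q(J,v)\Big).
\]
Put $\omega_\mu(J,v):=\sum_{i\in J}\sum_u\mu(i,u)u(v)$, and assume that $\pi_{\min}:=\min_{\mu\in\G,J,v}\omega_\mu(J,v)>0$. This allows several recurrent classes, as long as each meets every cell.

In the maximum norm, $F_\mu^{J,v}$ is Lipschitz with constant $1-\omega_\mu(J,v)+\gamma\omega_\mu(J,v)$. So we may take $\alpha=1-(1-\gamma)\pi_{\min}$. Each update also preserves the ball of radius $\|k\|_\infty/(1-\gamma)$. Corollary~\ref{contr}(i) gives the following.

\begin{corollary}
Let $\|Q_{n_0}\|_\infty\le\|k\|_\infty/(1-\gamma)$. There is a constant $c$ such that, for every selection rule and every $\delta\in(0,1)$, with probability at least $1-\delta$,
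\[
\dist(Q_n,\A)\le e^{-(1-\gamma)\pi_{\min}t_n}\dist(Q_{n_0},\A)+c\sqrt{\beta(n)\ell(n)}\qquad\forall\,n\ge n_0.
\]
\end{corollary}

If the cells are single states, the optimal Q-function $Q^*$ is fixed by every $F(\cdot,i,u)$, and $\A=\{Q^*\}$.

\subsection{TD(0)}

Let $U$ be a finite set of policies, with kernels $p(\cdot|\cdot,u)$, and let the policy $U_n$ change arbitrarily from step to step. With features $\varphi:S\to\R^d$, unprojected TD(0) reads
\begin{equation}\label{td}
x_{n+1}=x_n+a(n)\varphi(Y_n)\Big(k(Y_n,U_n)+\gamma\varphi(Y_{n+1})^Tx_n-\varphi(Y_n)^Tx_n\Big).
\end{equation}
We use the Euclidean norm. As in \citet{CBD}, we scale the features, here so that $\|\varphi(i)\|^2\le(1-\gamma)/4$. This amounts to rescaling the iterates and the stepsizes.

For $\mu\in\G$, let $(Y,Y')$ be one transition of the chain when the state--control pair has law $\mu$. Assume that for some $\lambda_0>0$,
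\[
q_\mu(x):=E_\mu\big[(\varphi(Y)^Tx)^2\big]\ge\lambda_0\|x\|^2\qquad\forall\,x\in\R^d,\ \mu\in\G.
\]
Irreducibility is not assumed. The map $F_\mu$ is affine, with linear part $I-G_\mu$, where
\[
G_\mu=E_\mu\big[\varphi(Y)(\varphi(Y)-\gamma\varphi(Y'))^T\big].
\]
Because $\mu\in\G$, the states $Y$ and $Y'$ have the same law. So the Cauchy--Schwarz argument of \citet{TVR} applies to every $\mu$, and gives
\[
x^TG_\mu x\ge(1-\gamma)q_\mu(x),\qquad
\|G_\mu x\|^2\le\frac{1-\gamma}4(1+\gamma)^2q_\mu(x)\le(1-\gamma)q_\mu(x).
\]
Thus $\|(I-G_\mu)x\|^2\le(1-(1-\gamma)\lambda_0)\|x\|^2$. Corollary~\ref{contr}(ii) gives the following.

\begin{corollary}
Let $\alpha=\sqrt{1-(1-\gamma)\lambda_0}$ and $\|x_{n_0}\|\le R$. There are $c,\eta>0$ such that, whenever $\sup_na(n)\ell(n)\le\eta$, the iterates (\ref{td}) satisfy (\ref{cbound}) with probability at least $1-\delta$ under every switching rule.
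\end{corollary}

\noindent\textbf{Remark 3:} Let $Y_n$ be a state--action pair, and let $U_n$ be the $\epsilon$-greedy policy for $x_n$. Then (\ref{td}) is linear SARSA. \citet{ZTL} obtained a rate of convergence to a bounded region for this algorithm, using a projection and Lipschitz policies. Neither is needed here.

\section{Conclusions}\label{s:concl}

For communicating models, all-time concentration at the optimal rate is equivalent to exponential stability of the averaged inclusion. It does not require the noise to mix under the control that is actually used. Several questions remain. In the maximum norm, it would be useful to replace the factor $\sqrt d$ in the second term of $\varepsilon(n)$ by $\sqrt{\log d}$, as is possible for ergodic noise and a point target. We do not treat the heavy-tailed noise of \citet{AMZ} and \citet{LLZ}, or contraction factors tending to one as in \citet{Singh}. Finally, we have not determined the exact rate when (\ref{DP}) fails.

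\appendix
\section{Appendix A: A Maximal Inequality}

The next bound is a one-sided relative of the Hoeffding inequalities for dependent sequences in \citet[Chapter~2]{Rio}. It gives the factor $\sqrt D$, where a direct use of Azuma's inequality would give $D$.

\begin{lemma}\label{maxineq}
Let $G>0$, $D\ge1$ and $s\ge0$. Suppose that $g_k$ is $\F_{k+1}$-measurable, $V_k$ is $\F_k$-measurable, $|g_k|\le G$, $|V_k|\le GD$, and
\[
E[g_k+V_{k+1}\mid\F_k]\le V_k+s,\qquad l\le k<l'.
\]
Let $w_l,\dots,w_{l'-1}\in(0,w]$ be constants with sum at most $T$ and total variation at most $w$. Then for $\theta>0$,
\[
P\left(\max_{l\le n\le l'}\sum_{k=l}^{n-1}w_kg_k>2sT+4G\sqrt{DwT\theta}\right)\le9e^{-\theta}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $G=1$. If $Dw\theta>T$, the threshold exceeds $T$ and the event is empty. Otherwise, $\lambda:=\frac12\sqrt{\theta/(DwT)}$ satisfies $\lambda wD\le1/2$. Put $w_{l'}:=w_{l'-1}$ and $Z_k:=1+\lambda w_kV_k\in[1/2,3/2]$.

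For $|y|\le1/2$ we have $e^y-1-y\le0.6y^2$ and $|e^y-1|\le1.3|y|$. With $y=\lambda w_kg_k$ and $y'=\lambda w_{k+1}V_{k+1}$, this gives
\[
e^y(1+y')\le1+y+y'+0.6y^2+1.3|yy'|\le1+y+y'+2\lambda^2Dww_k.
\]
Let
\[
q_k:=\lambda sw_k+2\lambda^2Dww_k+\lambda D|w_{k+1}-w_k|.
\]
Taking conditional expectations and using $Z_k\ge1/2$,
\[
E\big[e^{\lambda w_kg_k}Z_{k+1}\mid\F_k\big]\le Z_k+q_k\le Z_ke^{2q_k}.
\]
Hence $N_n:=Z_n\exp\big(\sum_{k=l}^{n-1}(\lambda w_kg_k-2q_k)\big)$ is a positive supermartingale with $N_l\le3/2$.

We have $2\sum_kq_k\le2\lambda sT+\theta+1$ and $4\lambda\sqrt{DwT\theta}=2\theta$. On the event in the statement, it follows that $\max_nN_n\ge\frac12e^{\theta-1}$. By Ville's maximal inequality, this has probability at most $3e^{1-\theta}\le9e^{-\theta}$.
\end{proof}

\section{Appendix B: The Constant $D$}

\noindent\textbf{Part (i): Communicating models.} A policy that makes $p_x$ irreducible does the same for $p_z$ when $z$ is near $x$, and its mean hitting times are continuous in $z$ there. So the diameter is bounded on compact sets. Let $D\ge1$ be such a bound, and fix $x$ and $\psi$. The following estimate is standard; see \citet{JOA}.

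For $\lambda\in(0,1)$, let $J_\lambda$ be the optimal discounted value for the reward $\psi$. It satisfies $(1-\lambda)|J_\lambda|\le1$ and
\[
J_\lambda(i)=\max_u\Big\{\psi(i,u)+\lambda\sum_jp_x(j|i,u)J_\lambda(j)\Big\}.
\]
Steering from $i$ to $j$ and then acting optimally gives
\[
J_\lambda(i)\ge-E_i[\tau_j]+E_i[\lambda^{\tau_j}]J_\lambda(j)\ge J_\lambda(j)-2E_i[\tau_j].
\]
Thus $\max J_\lambda-\min J_\lambda\le2D$. Let $m_\lambda:=(\max J_\lambda+\min J_\lambda)/2$. Along some sequence $\lambda\uparrow1$, we have $J_\lambda-m_\lambda\to V\in[-D,D]^S$ and $(1-\lambda)m_\lambda\to\rho$. In the limit,
\[
\rho+V(i)=\max_u\Big\{\psi(i,u)+\sum_jp_x(j|i,u)V(j)\Big\}.
\]
Choose a maximizing $u$ for each $i$, and a stationary distribution of the resulting chain. Together they define a $\mu\in\G(x)$ with $\int\psi\,d\mu=\rho$. This proves (\ref{DP}).

\medskip
\noindent\textbf{Part (ii): Finitely many kernels.} Here $\rho:=\max_{\mu\in\G}\int\psi\,d\mu$ is the value of a finite linear program. By duality, the system
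\[
\sum_jp(j|i,u)V(j)-V(i)\le\rho-\psi(i,u),\qquad(i,u)\in S\times U,
\]
has a solution. By the error bound of \citet{Hoffman}, each matrix $\Gamma$ has a constant $C_\Gamma$ such that any solvable system $\Gamma V\le b$ has a solution with $\|V\|_\infty\le C_\Gamma\|b\|_\infty$. Our matrix does not depend on $\psi$, and $|\rho-\psi|\le2$. So (\ref{DP}) holds with $D=\max\{1,2C_\Gamma\}$.

\end{document}
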